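# A Sharp Noise Threshold for Generalising over Random Tasks by Skill Composition in Slippery Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

Logical composition solves every Boolean goal-reaching task from a few skills when transitions are deterministic. We determine how much noise this kind of generalisation can survive. Our setting is the slip model of Nangue Tasse et al. (2022), extended from Four Rooms to all undirected mazes of degree at most four, with uniformly random tasks. For slip probability $p<1/2$, a number of optimally solved tasks depending only on $p$ and $\epsilon$ gives expected zero-shot loss at most $\epsilon$, whatever the maze, the discount factor and the goal set $\mathcal G$. The number is $O(\epsilon^{-1}\log\epsilon^{-1})$ for discount factors close to one, and doubly exponential in a power of $1/\epsilon$ in general. The proof uses a new composition operator, *steering*, which conditions a stored skill on a desirable outcome and undoes the transitions that disagree. For $1/2\le p<3/4$, every agent that reads its library only at the cells it visits needs $2^{(1-\eta)|\mathcal G|}$ bits per cell, on some exponentially large maze, to bring its loss below a constant $c(p,\eta)>0$. Below the threshold we also bound the number of skills, independently of $|\mathcal G|$, for non-stationary streams with a fixed start state and independently drawn goals.

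## 1 Introduction

A lifelong reinforcement learning (RL) agent should eventually stop learning and meet new tasks with the skills it already has. Nangue Tasse et al. (2022) asked how many tasks it must learn first. For tasks given by subsets of a goal set $\mathcal G$, they showed that between $\lceil\log_2|\mathcal G|\rceil$ and $|\mathcal G|$ learned tasks are enough to express all others as Boolean formulas.

With deterministic transitions, expressing a task is the same as solving it. With stochastic transitions it is not, and their performance bound exceeds the range of possible returns once two goals are desirable. Terrés-Caballero & van Hoof (2026) have since shown that every goal set may need its own optimal policy. Yet composition worked well in the original experiments, which used random tasks in a slippery grid world. When does a small library give near-optimal behaviour under noise?

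We answer this for the slip model of those experiments, on arbitrary mazes. What matters is whether a slip can be undone in bounded expected time.

- **A new operator (Theorem 1).** Suppose a fraction $h$ of a skill's return comes from goals that the new task wants. Reusing the skill keeps only that fraction. If slips can be undone in expected time $R$, steering keeps all but $4R\sqrt{\ln(1/\gamma)\ln(e/h)}$ of the return.
- **Constantly many skills for $p<1/2$ (Theorem 2).** If goals are desirable independently, with probabilities bounded below, the number of tasks needed for expected loss $\epsilon$ does not depend on the maze, the horizon or $|\mathcal G|$. Theorem 3 treats non-stationary streams from a fixed start state.
- **Exponentially many for $1/2\le p<3/4$ (Theorem 4).** Even for uniformly random tasks, an agent that reads its library locally must store nearly as much, in the exponent, as one policy per task. At $p=3/4$ the choice of direction has no effect.

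## 2 Background

An environment has a finite state set $\mathcal S$, finitely many actions, a transition kernel $P$, goals $\mathcal G\subseteq\mathcal S$ and a discount factor $\gamma\in(0,1)$. We write $\lambda=\ln(1/\gamma)$ and assume that every state can be reached from every other. As in the Four Rooms experiments of Nangue Tasse et al. (2022), a goal is terminal only if the agent chooses to stop there.

A *task* is a set $T\subseteq\mathcal G$. Stopping after $\sigma$ moves earns $\gamma^\sigma$ at a goal in $T$, and $0$ otherwise. The optimal value is $V_T(s)$. The *loss* of a policy from $s$ is $V_T(s)$ minus its expected return.

**Definition 1.** *A* maze *is a connected undirected graph of degree at most four. Each cell has four directions, and each direction is a passage to a neighbour or a wall. The agent aims in one direction. It goes that way with probability $1-p$, and in each other direction with probability $p/3$. Walking into a wall leaves it in place. It observes the direction in which it left a cell and the direction from which it entered the next.*

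### 2.1 Logical composition

An extended value function (Nangue Tasse et al., 2020) has one slice per goal. With our rewards, the slice of a desirable goal $g$ is the optimal action-value function $Q_{\{g\}}$, and the other slices vanish. So once $T$ is expressible from exactly learned skills, the sum-of-products (SOP) rule of Nangue Tasse et al. (2022) plays

$$\arg\max_a\ \max_{g\in T}Q_{\{g\}}(s,a).$$

By generalised policy improvement (Barreto et al., 2017, Theorem 1), its return is at least $\max_{g\in T}V_{\{g\}}(s)$. This quantity ignores the benefit of accepting whichever desirable goal the noise favours.

## 3 Lifelong transfer through steering

All proofs are in Appendix A.

### 3.1 Skills, task distributions and local agents

**Definition 2.** *The* skill *for a non-empty task $U$ is a fixed optimal deterministic policy $\pi_U$ together with the table*

$$\psi_U(s,g)=\mathbb E_{\pi_U}\big[\gamma^\sigma\,\mathbf 1\{\text{stop at }g\}\mid s\big].$$

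These are the policy's successor features, with one slice per goal. We write $\psi_U(s,T)=\sum_{g\in T}\psi_U(s,g)$ for the return of $\pi_U$ on task $T$. In particular $\psi_U(s,U)=V_U(s)$.

**Definition 3.** *A random task is $q$*-diffuse *if the goals belong to it independently, each with probability at least $q>0$.*

The uniform distribution on tasks is $\tfrac12$-diffuse.

**Definition 4.** *A* local agent with $B$-bit records *is a randomised program that knows $p$, $\gamma$, $|\mathcal G|$ and the task, and has unlimited computation and working memory. Each cell carries a record of $B$ bits, written before the task is known by any procedure with full knowledge of the maze. The agent sees the names and records of the cells it visits and the directions it takes. It has no other information about the maze.*

This covers every rule that evaluates stored policies, value functions or successor features along its trajectory.

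### 3.2 Undoing a slip

**Definition 5.** *An environment has* recovery time $R$ *if, whenever $y$ and $y'$ are possible successors of the same state–action pair, some controller travels from $y$ to $y'$ in at most $R$ expected moves.*

Steering needs access to such a controller. Below the threshold, none has to be learned.

**Proposition 1.** *Every maze with $p<1/2$ has recovery time $R=2/(1-2p)$, with a controller that needs no map.*

### 3.3 Transfer between tasks

Take the skill for $U$ and a new task $T$. Put $z(s)=\psi_U(s,T)$ and $P(y|s)=P(y|s,\pi_U(s))$. For $s\notin U$ with $z(s)>0$, the formula

$$P^z(y|s)=\gamma\,P(y|s)\,z(y)/z(s)$$

defines a probability distribution. It describes the skill conditioned on succeeding at $T$. The agent cannot choose this kernel, but it can imitate it.

**Definition 6 (steering).** *From a state $s$ with $z(s)>0$, repeat the following round until $s\in U$, and then stop.*

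1. *Play $\pi_U(s)$ and observe the successor $y$.*
2. *With probability $\min\{1,\gamma z(y)/z(s)\}$, set $s\leftarrow y$.*
3. *Otherwise draw $y'$ with probability proportional to $\big(P^z(y'|s)-P(y'|s)\big)_+$, travel there with the recovery controller, and set $s\leftarrow y'$.*

In a maze with $p<1/2$ this is a local procedure, provided each record also holds the table entries of the neighbouring cells.

**Theorem 1.** *In an environment with recovery time $R$, suppose $\psi_U(s,T)>0$. Steering the skill for $U$ from $s$ earns, on task $T$, an expected return of at least*

$$V_U(s)-4R\sqrt{\lambda\,\ln\frac{e\,V_U(s)}{\psi_U(s,T)}}.\tag{1}$$

The steered policy stops in $U\cap T$. Steering is therefore a conjunction of two tasks that needs a skill for only one of them. The theorem also has consequences for arbitrary tasks.

**Corollary 1.** *Suppose the recovery time is $R\ge1$ and $|\mathcal G|\ge2$.*

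*(i) With exact skills, the SOP rule has loss at most $4R\sqrt{\lambda\ln(e|\mathcal G|)}$ on every expressible task.*

*(ii) In a maze, for every $\gamma$ and $\epsilon\in(0,1)$, a local agent with records of $|\mathcal G|^{O(R^2\epsilon^{-2}\log(2/\epsilon))}$ bits has loss at most $\epsilon$ on every task, from every cell.*

The agent in (ii) may plan on a stored neighbourhood of its start cell. The agents below do no planning.

### 3.4 Generalisation over a task distribution

Given a library, a task $T$ and a start state $s$, give each skill two scores: $\psi_U(s,T)$ for running it unchanged, and the value (1) for steering it. The *steering rule* executes the option with the highest score. Its return is at least that score.

**Theorem 2.** *Draw $N+1\ge2$ tasks independently from a $q$-diffuse distribution. Store the skills for the non-empty tasks among the first $N$, and apply the steering rule to the last task, from any fixed state.*

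*(i) In every environment with recovery time $R$, the expected loss is at most*

$$\frac{K+1}{N+1}+4R\sqrt{\lambda\ln(2eK)},\qquad K=\Big\lceil \frac{8\ln(N+1)}{q}\Big\rceil .$$

*(ii) For every $p<1/2$ and $\epsilon\in(0,1)$ there is $N=N(p,q,\epsilon)$ for which the expected loss is at most $\epsilon$ in every maze and for every $\gamma$. A finite-precision version is a local agent with records of $O_{p,q,\epsilon}\big(|\mathcal G|\log\frac{2|\mathcal G|}{1-\gamma}\big)$ bits.*

Neither $|\mathcal G|$ nor $|\mathcal S|$ appears in (i), and the bound improves as the horizon grows. For uniform tasks and $\gamma$ close enough to one, $O(\epsilon^{-1}\log\epsilon^{-1})$ tasks suffice. To cover all discount factors, our proof of (ii) takes $N$ doubly exponential in a power of $1/\epsilon$.

Next we allow the distribution to change, and let the agent decide when to learn. Fix a start state $s$ and a parameter $\theta\in(0,1]$. Define a sequence of auxiliary tasks by

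$$G_1=\mathcal G,\qquad \mu_k=\frac{\psi_{G_k}(s,\cdot)}{V_{G_k}(s)},\qquad H_k=\{g:\mu_k(g)\ge\theta\},\qquad G_{k+1}=G_k\setminus H_k .$$

On receiving a non-empty task $T$, the agent goes through $k=1,2,\dots$ as follows.

1. Learn the skill for $G_k$ unless it is already stored.
2. If $\mu_k(T)\ge\theta$, steer that skill and finish.
3. Otherwise, if $H_k=\varnothing$, learn $T$ itself and finish.

**Theorem 3.** *In an environment with recovery time $R$, this agent has loss at most $4R\sqrt{\lambda\ln(e/\theta)}$ from $s$ on every task.*

*(i) With $\theta=1/|\mathcal G|$, it learns at most $|\mathcal G|$ skills on any sequence of tasks.*

*(ii) Suppose each of $m$ tasks is $q$-diffuse conditionally on the past, with a distribution that an adversary may choose. For $\delta\in(0,1)$, let $\Lambda=\ln(2m/\delta)$ and $\theta=q/(8\Lambda)$. With probability at least $1-\delta$, the agent learns at most $\lceil\Lambda/q\rceil$ skills.*

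### 3.5 The threshold

**Theorem 4.** *Let $1/2\le p<3/4$ and $\eta\in(0,1)$. There is $c>0$ such that the following holds for all large $|\mathcal G|$, with $\gamma=1-(|\mathcal G|-1)^{-3/2}$. For every local agent with records of at most $2^{(1-\eta)|\mathcal G|}$ bits, there are a maze with $2^{O(|\mathcal G|)}$ cells and a start cell from which its expected loss on a uniformly random task is at least $c$, whatever the records contain.*

Storing an optimal action for every task takes $O(2^{|\mathcal G|})$ bits per cell, so the exponent cannot be improved. A skill stored to polynomial precision takes polynomially many bits per cell, so exponentially many skills are needed. For the same $\gamma$ and any $p<1/2$, Theorem 2 reaches any fixed loss with constantly many skills and $O(|\mathcal G|\log|\mathcal G|)$ bits per cell.

## 4 Two examples

### 4.1 Trees

In a ternary tree, an agent descends towards a chosen cell at speed $1-2p$. If any cell of that depth will do, its speed is $1-2p/3$. Single-goal values record only the first speed, and so the SOP rule cannot replace steering in Theorem 2.

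**Proposition 2.** *For every $p\in(0,1/2)$ there are mazes with $\gamma\to1$ in which the SOP rule, with exact skills expressing every task, has expected loss bounded away from zero on uniformly random tasks.*

### 4.2 Grid worlds

The mazes of Theorem 4 contain large trees. In two dimensions there is no room for them, and any amount of control is enough.

**Proposition 3.** *Let $1/2\le p<3/4$ and $\vartheta=4p/3$. Every maze that is a subgraph of $\mathbb Z^2$ has recovery time $8\vartheta^{-1}\big(\frac{1+\vartheta}{1-\vartheta}\big)^2$, with a controller that uses the map.*

Corollary 1 uses the controller only in its proof. It therefore applies to Four Rooms, and to any other arrangement of walls, for every $p<3/4$.

## 5 Related work

Exact composition is known for linearly solvable control (Todorov, 2009) and for deterministic goal-reaching tasks (Van Niekerk et al., 2019; Nangue Tasse et al., 2020). Under stochastic dynamics, Hunt et al. (2019) learn correction terms and Adamczyk et al. (2023) bound composed values. Successor features give guarantees in terms of distances between reward functions (Barreto et al., 2017), and Alegre et al. (2022) enlarge a library until it covers all linear tasks. These results do not bound the library size independently of the number of goals.

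Terrés-Caballero & van Hoof (2026) show that two extended value functions suffice under deterministic dynamics. Their stochastic counterexample has exponentially many actions and concerns exact optimality. Theorem 4 uses four directions, random tasks and constant loss, and it covers every local rule.

Several of our tools are classical. The kernel $P^z$ is a Doob transform, as in Todorov (2009). Coupling a process step by step with its conditioned version, and bounding the disagreements by Pinsker's inequality, is the argument of Marton (1986). Etesami et al. (2020) give algorithmic versions of the resulting concentration bounds. Steering carries out such a coupling by moving the agent, over a random discounted horizon. Backtracking against noise follows Feige et al. (1994), and the controller of Proposition 3 follows Azar et al. (1996).

## 6 Conclusion

For random tasks in slippery mazes of degree at most four, the library that a local agent needs jumps from constantly many skills to exponentially many at slip probability $1/2$. Below that value, an agent can condition an old skill on a new task and pay only for the transitions it must undo.

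The bounds that are free of $|\mathcal G|$ assume independently drawn goals. All our upper bounds count optimally solved tasks, and do not count the samples needed to solve them. The correct dependence on $\epsilon$ in Theorem 2(ii) remains open.

## A Proofs of theoretical results

### A.1 Proof of Proposition 1

Two successors of $s$ are joined through $s$ by a known walk of length at most two. Keep the remaining walk on a stack and aim along its first edge. If the move succeeds, pop that edge. If the agent slips through another passage, push the edge leading back. The length of the stack falls by at least $1-2p$ per move in expectation. By optional stopping, it empties within $2/(1-2p)$ expected moves. ∎

### A.2 Proofs for Theorem 1

**Proof of Theorem 1.** Steps 2 and 3 of steering form a maximal coupling. So the states $s_0,\dots,s_\tau$ between rounds are a Markov chain with kernel $P^z$, and round $t$ needs a recovery with conditional probability

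$$\Delta_t=\|P^z(\cdot|s_t)-P(\cdot|s_t)\|_{TV}.$$

A path that first meets $U$ at time $\tau$, in a goal of $T$, has $P^z$-probability $\gamma^\tau/z(s_0)$ times its $P$-probability. These probabilities sum to one. Hence the chain stops in $U\cap T$, and $\mathbb E\tau<\infty$.

Put $d=-\ln V_U$ and

$$x=\lambda\,\mathbb E\tau,\quad y=d(s_0),\quad \kappa=\ln\frac{V_U(s_0)}{z(s_0)},\quad \zeta=\lambda R\,\mathbb E\sum_{t<\tau}\Delta_t,\quad \alpha=\frac{\lambda R^2}{8},\quad \beta=2\sqrt{\alpha\kappa}.$$

The total number of moves satisfies $\lambda\,\mathbb E\sigma\le x+\zeta$. By Jensen's inequality, the return is at least $e^{-x-\zeta}$.

*The number of rounds.* If $s',s''$ are successors of one state–action pair, then recovery and Jensen's inequality give $V_U(s')\ge\gamma^RV_U(s'')$. So $d$ varies by at most $\lambda R$ over such successors. For $s\notin U$ we have $e^{-d(s)}=e^{-\lambda}(Pe^{-d})(s)$. Hoeffding's lemma and Jensen's inequality therefore give

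$$(1-\alpha)\lambda\le d(s)-(Pd)(s)\le\lambda .$$

Replacing $P$ by $P^z$ at $s_t$ changes the middle term by at most $\lambda R\Delta_t$. Sum along the chain and use $d(s_\tau)=0$:

$$(1-\alpha)x-\zeta\le y\le x+\zeta.\tag{2}$$

*The number of recoveries.* The log-likelihood ratios telescope. With (2), this gives

$$\mathbb E\sum_{t<\tau}\mathrm{KL}\big(P^z(\cdot|s_t)\,\|\,P(\cdot|s_t)\big)=-x-\ln z(s_0)=y-x+\kappa\le\kappa+\zeta .$$

By Pinsker's inequality and Cauchy–Schwarz,

$$\zeta^2\le\tfrac12\lambda R^2x(\kappa+\zeta)=\beta^2x+4\alpha x\zeta .$$

Hence $\zeta\le\beta\sqrt x+4\alpha x$.

*Conclusion.* We claim that $V_U(s_0)$ exceeds the return by at most $4(\beta+\sqrt\alpha)$. This is trivial unless $\beta,\sqrt\alpha\le1/4$, so assume both bounds.

By (2), $x/2\le(1-5\alpha)x\le y+\beta\sqrt x$. Thus $\sqrt x\le2\beta+\sqrt{2y}$ and $x\le8\beta^2+4y$. Again by (2),

$$x+\zeta-y\le\alpha x+2\zeta\le9\alpha x+2\beta\sqrt x\le(72\alpha+4)\beta^2+36\alpha y+2\beta\sqrt{2y}.$$

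Now use $1-e^{-t}\le t$, $\ ye^{-y}\le e^{-1}$ and $\sqrt{2y}\,e^{-y}\le e^{-1/2}$:

$$e^{-y}-e^{-x-\zeta}\le8.5\beta^2+13.3\alpha+1.3\beta\le4(\beta+\sqrt\alpha).$$

Finally, $\beta+\sqrt\alpha=R\sqrt\lambda\,\big(\sqrt{\kappa/2}+\sqrt{1/8}\big)\le R\sqrt{\lambda(1+\kappa)}$. ∎

**Proof of Corollary 1.** (i) For non-empty $T$, some $g\in T$ has $\psi_T(s,g)\ge V_T(s)/|\mathcal G|$. Steering the skill for $T$ towards $\{g\}$ shows that

$$V_{\{g\}}(s)\ge V_T(s)-4R\sqrt{\lambda\ln(e|\mathcal G|)}.$$

The SOP rule earns at least $V_{\{g\}}(s)$.

(ii) Suppose the bound in (i) is at most $\epsilon$. At each cell, record the goals in order of value and an optimal action for each. The agent commits to the best desirable goal at its start cell.

Otherwise $H=\lceil\lambda^{-1}\ln(2/\epsilon)\rceil=O\big(R^2\epsilon^{-2}\log(2/\epsilon)\log|\mathcal G|\big)$. Record the map of the at most $2\cdot3^H$ cells within distance $H$. Acting optimally for $H$ moves loses at most $\gamma^H\le\epsilon$. ∎

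### A.3 Proofs for Theorem 2

Fix $s$. For non-empty $U$, let $\mu_U=\psi_U(s,\cdot)/V_U(s)$, a probability distribution supported on $U$. Put $\theta=1/(2K)$, so that $\theta\le q/4$. A sequence of non-empty tasks $T_1,\dots,T_k$ is a *chain* if $\mu_{T_i}(T_j)<\theta$ for all $i<j$.

**Lemma 1.** *A $q$-diffuse task $T$ extends a given chain of length $k\le K$ with probability at most $e^{-qk/2}$.*

*Proof.* The sets $A_i=T_i\setminus\bigcup_{j>i}T_j$ are disjoint, and $\mu_{T_i}(A_i)\ge1-k\theta\ge1/2$. The variables

$$X_i=\mu_{T_i}(T\cap A_i)/\mu_{T_i}(A_i)$$

are independent, lie in $[0,1]$ and have mean at least $q$. So each is at least $q/2$ with probability at least $q/2$. When that happens, $\mu_{T_i}(T)\ge q/4\ge\theta$ and $T$ does not extend the chain. ∎

**Proof of Theorem 2(i).** Let $M=N+1$. By Lemma 1, the probability that some $K+1$ of the $M$ tasks form a chain, in some order, is at most

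$$M^{K+1}e^{-qK(K+1)/4}\le1/M.$$

Call a non-empty $T_j$ *unserved* if no $i\ne j$ has both $V_{T_i}(s)\ge V_{T_j}(s)$ and $\mu_{T_i}(T_j)\ge\theta$. Listed by non-increasing value, the unserved tasks form a chain. Their expected number is therefore at most $K+1$. By symmetry, the last task is unserved with probability at most $(K+1)/M$.

If the last task $T$ is non-empty and not unserved, some skill has score at least $V_T(s)-4R\sqrt{\lambda\ln(e/\theta)}$. An empty task has no loss. ∎

**Proof of Theorem 2(ii).** The proof of (i) bounds the best score, and that score cannot fall when skills are added. Choose $N_0$, with its corresponding $K_0$, so that $(K_0+1)/(N_0+1)\le\epsilon/2$. Define $\lambda_0$ by

$$4R\sqrt{\lambda_0\ln(2eK_0)}=\epsilon/2,\qquad R=2/(1-2p).$$

If $\lambda\le\lambda_0$, any $N\ge N_0$ works.

Otherwise let $H=\lceil\lambda_0^{-1}\ln(4/\epsilon)\rceil$, so that $\gamma^H\le\epsilon/4$. At most $m=2\cdot3^H$ goals lie within distance $H$ of $s$. If an earlier task $T_i$ agrees with $T$ on these goals, then

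$$\psi_{T_i}(s,T)\ge V_{T_i}(s)-\gamma^H\ge V_T(s)-\epsilon/2,$$

where we take $\psi_\varnothing=0$. By symmetry, the probability that no earlier task agrees is at most $2^m/(N+1)$. So $N=\max\{N_0,\lceil2^{m+1}/\epsilon\rceil\}$ works.

*Finite precision.* Round the tables so that all sums $\psi_U(\cdot,T)$ are known to within $\nu$. Put $\theta_0=1/(2K_0)$, and steer only skills whose rounded $z(s_0)$ is at least $\theta_0\epsilon/2$. For small $\nu$, this retains the skill used above whenever $V_T(s_0)\ge\epsilon$. Positive scores of the retained options change by $O(\nu)$, with a constant depending on $p,q,\epsilon$.

By the formula for path probabilities, exact steering begins some round at a state with $z<b$ with probability at most $b/z(s_0)$. In every other round, normalising the rounded weights $P(y|s)z(y)$ changes the joint law of the successor and the recovery target by $O(\nu/b)$ in total variation. Couple the exact and rounded runs. A first disagreement in round $t$ costs at most $\gamma^t$, so the returns differ by at most

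$$\frac b{z(s_0)}+O\Big(\frac{\nu}{b(1-\gamma)}\Big).$$

Take $b=\theta_0\epsilon^2$ and $\nu=c(1-\gamma)$ for small $c=c(p,q,\epsilon)$. The expected loss is then $O(\epsilon)$, and we rescale $\epsilon$. ∎

### A.4 Proof of Theorem 3

If $\mu_k(T)<\theta$, then $T\cap H_k=\varnothing$. So $T\subseteq G_k$ whenever index $k$ is reached, and $V_{G_k}(s)\ge V_T(s)$. The loss bound follows from Theorem 1.

(i) With $\theta=1/|\mathcal G|$, no $H_k$ is empty. The sets $G_k$ strictly decrease, and nothing else is learned.

(ii) The sets $G_k$ do not depend on the tasks. To pass index $\lceil\Lambda/q\rceil$, a task must miss at least that many fixed goals. This has conditional probability at most $e^{-\Lambda}$.

A task is learned directly only at the first $k$ with $H_k=\varnothing$. There $\mu_k(T)/\theta$ is a sum of independent variables in $[0,1]$ with total mean at least $8\Lambda$. By the Chernoff bound, it is below $1\le4\Lambda$ with probability at most $e^{-\Lambda}$. A union bound over the $m$ tasks gives failure probability at most $2me^{-\Lambda}=\delta$. ∎

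### A.5 Proofs for Theorem 4

For almost every task, our maze contains a route whose accidents all lead to desirable goals. These routes are scattered at random among exponentially many wings, and entering a wing is effectively irreversible. The records outside the wings are too short to say which wing to enter.

Notation in this subsection is local. The goals are $g_0,\dots,g_n$, and constants may depend on $p$ and $\eta$. Set

$$r=\frac{p}{3(1-p)}<1,\qquad v=1-\frac{4p}3>0,\qquad w=\frac1e,\qquad L=n^{3/2},\qquad\gamma=1-\frac1L .$$

Fix an integer $\ell_0$ with $4r^{\ell_0-1}\le1$, and let $D$ be the least multiple of $\ell_0$ above $n^{4/5}$. The *weight* of an event that occurs at a stopping time $t$ is $\mathbb E[\gamma^t;\text{event}]$.

We use three building blocks.

- A *corridor* is a path.
- A *fork* is a complete binary tree with each edge replaced by $\ell_0$ consecutive edges.
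- A *funnel* is a complete ternary tree with depths $1,\dots,D$. Its root is joined to an outside cell, its *mouth*, at depth $0$. Its cells at depth $D$ form its *bottom*.

**Lemma 2.** *Consider positions $0,\dots,m$ along a corridor, with $f=p/3$, or depths $0,\dots,m$ in a funnel, with $f=p$. Let $0<x_-<1<x_+$ solve*

$$x=\gamma\big(1-p+(p-f)x+fx^2\big).$$

*(a) From position $j$, every policy reaches $0$ before $m$ with weight at most $x_-^j$. Aiming at $0$ gives weight at least $x_-^j-x_-^m$.*

*(b) From position $1$, every policy reaches $m$ before $0$ with weight at least $(x_+-x_-)/x_+^m$.*

*Proof.* Let $j_t$ be the position. When the agent aims at $0$, both $\gamma^tx_\pm^{j_t}$ are martingales. Any other action makes the next position stochastically larger. So under every policy, $\gamma^tx_-^{j_t}$ is a supermartingale and $\gamma^t(x_+^{j_t}-x_-^{j_t})$ is a submartingale. Apply optional stopping. ∎

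In a corridor, $x_+=1/r+O(1/L)$. In a funnel, write $\xi=x_-$. The product of the roots is $(1-p)/p\le1$. Since $p\ge1/2$, we also have $2\xi\le\gamma(1+\xi^2)$, and hence $(1-\xi)^2\ge1-\gamma$. For large $n$, therefore,

$$x_+\le1/\xi,\qquad \xi\ge1/5,\qquad1-\xi\ge n^{-3/4},\qquad\xi^D\le e^{-n^{1/20}}.\tag{3}$$

**Lemma 3.** *Suppose that during some phase the visited cells have integer levels, neighbours differ in level by one, and the agent aims at a lower neighbour. Suppose each visited cell has at most one higher neighbour, except on one residue class of levels modulo $\ell_0$, where it may have two.*

*Then the expected time until the level has fallen by $m$, or the phase has ended, is $O(m)$. The probability that the level rises $D$ above an earlier value within the first $L^2$ moves of the phase is $e^{-\Omega(D)}$.*

*Proof.* Let $i(j)$ be the least $i\ge0$ with $j+i$ in the residue class. Define a potential by

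$$\Phi(j)-\Phi(j-1)=a_j=1+4r^{i(j)}.$$

Off the residue class, the drift of $\Phi$ is at most $-(1-p)(a_j-ra_{j+1})=-(1-p)(1-r)$. On the class, $a_j=5$ and $a_{j+1}\le2$, so the drift is at most $-(1-p)(5-4r)$.

The increments are bounded, so optional stopping gives the first claim. Also $e^{c\Phi}$ is a supermartingale for a small constant $c>0$. Its maximal inequality, with a union bound over starting times, gives the second. ∎

**The maze.** Choose $\delta\in(0,1/8)$ with $3\mathsf H(4\delta)<\eta$, where $\mathsf H$ is the binary entropy. Put $k=\lceil(1/2-\delta)n\rceil$ and $b=2^{\mathsf H(4\delta)n}$. A *word* is a $k$-element subset of $\{g_1,\dots,g_n\}$. Let $W$ be a power of two in $[8b,16b]$. Each word $U$ is assigned to a wing $\omega(U)\in\{1,\dots,W\}$, and we choose $\omega$ later.

1. **Hall.** The start cell $s_0$ is the root of a fork with $W$ leaves. From each leaf, a corridor of $D$ edges leads to the mouth of a funnel. These cells, funnels included, form the hall. The hall and its cell names do not depend on $\omega$.
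2. **Wings.** The bottom cells of each hall funnel are identified with distinct leaves of a fork. Its root is joined by $\ell_0$ edges to the root of a second fork, which has a leaf for every word assigned to this wing.
3. **Routes.** The leaf for $U$ is the *entrance* of the route for $U$. The route is a path with $D$ edges from the entrance to the first of $k$ consecutive *sites*, and $D$ edges from the last site to the *exit*. The sites correspond to the goals of $U$. From each site, a side corridor of $\ell$ edges leads to the mouth of a funnel.
4. **Goals.** All exits are identified with distinct leaves of a fork whose root is $g_0$. For $i\ge1$, the bottom cells of all funnels at sites corresponding to $g_i$ are identified with distinct leaves of a fork. A *delay corridor* of $\lceil vL\rceil$ edges joins its root to $g_i$.

Unused leaves are dead ends. All forks have depth $O(n)$, all degrees are at most four, and there are $2^{O(n)}$ cells.

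With $C=2/((1-p)(1-r))$, let $\ell$ be the least integer with $Ckr^\ell(1-\xi)\le1/5$. By (3), $k(1-\xi)\to\infty$. Hence $\ell=\Theta(\log n)$ and

$$kr^\ell(1-\xi)=\Theta(1).\tag{4}$$

Now consider one route in isolation, with its side corridors and funnels. Make its entrance a dead end, and let the process terminate with payoff $1$ at the exit and payoff $w$ at any bottom cell. Let $u$ be the optimal discounted value function and $a$ its value at the entrance. These are the same for all routes.

**Lemma 4.** *For large $n$, $a\ge3/4$.*

*Proof.* Always aim at the exit. First replace the funnels by walls, and root the remaining tree at the exit.

Starting at $x$ and until it reaches the parent of $x$, the walk makes $1/(1-p)$ expected moves from $x$ and enters each child $r$ times in expectation. By induction, it makes $r^{\mathrm{dist}(x,y)}/(1-p)$ expected moves from each descendant $y$. Summing along the route, the expected duration is $O(n)$, and the expected number of moves from mouths is at most $kr^\ell/((1-p)(1-r))$.

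Now restore the funnels. By Lemma 2(a) and (3), each excursion into one returns with weight at least $\xi-\xi^D\ge1-2(1-\xi)$. Hence

$$a\ge1-O(n/L)-Ckr^\ell(1-\xi)\ge4/5-o(1).\qquad∎$$

**Lemma 5.** *If $g_0\in T$ and $T$ contains a word $U$, then $V_T(s_0)\ge a-o(1)$.*

*Proof.* We describe a policy in three phases. Moves after time $L^2$ contribute $o(1)$ and can be ignored.

*Reaching the route.* Take the subgraph formed by the hall fork and its corridors, the funnel and forks of wing $\omega(U)$, and the entrance corridors of that wing's routes. Let the level be the distance in this subgraph to the first site of route $U$.

The cells with two higher neighbours are branch points of forks, and their levels agree modulo $\ell_0$. So Lemma 3 applies. Reaching the end of a wrong corridor requires a rise of at least $D$. The agent therefore reaches the first site with weight $1-O(n/L)-o(1)$.

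*Following the route.* In the isolated route, a run from an entrance-corridor cell must pass through the next cell before it earns anything. So $u$ is non-decreasing along that corridor. Hence $u\ge a$ at the first site, and some optimal policy aims forward throughout the corridor.

Follow this policy. By Lemma 3, it returns to the entrance within $L^2$ moves with probability $o(1)$. Until it does so, or reaches the exit or a bottom cell, the maze and the isolated route agree.

*Collecting the reward.* From the exit, Lemma 3 brings the agent to $g_0$ with weight $1-o(1)$. From a bottom cell belonging to $g_i\in U$, Lemma 3 brings it $D$ cells into the delay corridor with weight $1-o(1)$. After that it stays in the corridor, except with probability $o(1)$, and has drift $v$. The remaining expected time is at most $L+O(1)$, so Jensen's inequality gives weight $w-o(1)$. ∎

**Lemma 6.** *Start at the bottom of a hall funnel. Every policy earns at most $a+o(1)$. If every word $U$ of that wing has $|U\setminus T|\ge\delta n$, then every policy earns at most $a-c_1+o(1)$, for a constant $c_1>0$.*

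*Proof.* A *climb* is a passage through a funnel from its bottom to its mouth. Summing Lemma 2(a) over starting times, the weight of completing any climb is at most $L\xi^{D-1}=o(1)$. We may therefore give zero return to all runs that climb.

Call a site and its funnel *good* if the corresponding goal is in $T$, and *bad* otherwise. Let $D'$ be the least integer with $\xi^{D'}\le w/3$. By (3), $D'<D$ for large $n$. Stop the process at the first of the following events.

- It reaches an exit. The continuation value is at most $1$.
- It reaches the bottom of a good funnel. It must then cross a delay corridor, where the drift is at most $v$. By Azuma's inequality and a union bound over starting times, this takes at least $(1-n^{-1/4})L$ moves with probability $1-o(1)$. The continuation value is at most $w+o(1)$.
- It reaches depth $D'$ in a bad funnel. To earn anything it must return to the mouth before it reaches the bottom. By Lemma 2(a), the continuation value is at most $w/3$.

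Let $F_e,F_g,F_b$ be the weights of these three events. The return $J$ satisfies

$$J\le F_e+wF_g+\tfrac w3F_b+o(1).\tag{5}$$

Copy $u$ onto each route of the wing. Give the value $a$ to all other cells of the wing and of its hall funnel. At an entrance, this replaces a wall by a neighbour of equal value. So $\gamma^tu(s_t)$ is a supermartingale until we stop or a climb is completed.

At depth $D'$ we have $u\ge w-o(1)$, because aiming downwards has drift at least $1/2$ and $D=o(L)$. Even if $D'$ is bounded, a slip out of the funnel does no harm: aiming down the side corridor has drift $v$, and the walk retreats all $\ell\to\infty$ of its cells with probability $o(1)$. Hence

$$a\ge F_e+wF_g+wF_b-o(1).$$

Together with (5), this gives

$$J\le a-\tfrac{2w}3F_b+o(1),\tag{6}$$

which proves the first claim.

For the second claim, consider the first visit to a bad site. Whatever the policy does:

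- it enters the side corridor with probability at least $p/3$;
- it then reaches the mouth before returning with weight $\Omega(r^\ell)$, by Lemma 2(b) and $\ell=O(\log n)$;
- it then enters the funnel with probability at least $p/3$;
- it then reaches depth $D'$ before the mouth with weight at least $(1-\xi)\xi^{D'}\ge(1-\xi)w/15$, by Lemma 2(b) and (3).

By (4), this whole sequence has conditional weight at least $c_0/n$, for a constant $c_0>0$. The sequences for different sites are mutually exclusive. A run that reaches an exit has already visited at least $\delta n$ bad sites. Summing over sites gives

$$F_b\ge c_0\delta F_e.$$

If $F_e\ge1/4$, then (6) gives the claim. Otherwise (5) gives $J\le1/4+w+o(1)$, and $1/4+w\le a-1/8$ by Lemma 4. ∎

**Proof of Theorem 4.** Call $T$ *typical* if it contains $g_0$ and between $k$ and $n-k$ other goals. There are $(1-o(1))2^n$ typical tasks.

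Call a word $U$ *near* a typical $T$ if $|U\setminus T|<\delta n$. In that case $U$ and $T\setminus\{g_0\}$ differ in at most $4\delta n$ goals. So each word is near at most $b$ tasks.

Fix the records in the hall. Let $\phi_T(j)$ be the probability that the first bottom cell reached by the agent on task $T$ belongs to wing $j$. Until that moment the agent sees only the hall, so $\phi_T$ does not depend on $\omega$.

Choose the values $\omega(U)$ independently and uniformly, and put

$$Y=\sum_U\ \sum_{T:\ U\text{ near }T}\phi_T(\omega(U)).$$

This is a sum of at most $2^n$ independent terms in $[0,b]$, with $\mathbb EY\le2^nb/W\le2^n/8$. By Hoeffding's inequality,

$$\Pr[Y\ge2^n/4]\le\exp\big(-2^n/(32b^2)\big).$$

The hall has $b\,2^{o(n)}$ cells. With $B$ bits per cell, its records therefore have at most $\exp(Bb\,2^{o(n)})$ possible contents. Since $B\le2^{(1-\eta)(n+1)}$ and $3\mathsf H(4\delta)<\eta$, a union bound gives an assignment $\omega$ with $Y<2^n/4$ for all contents at once. Fix this maze.

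For typical $T$, let $\rho_T$ be the probability that the first wing reached contains a word near $T$. Then $\sum_T\rho_T\le Y$. An agent that reaches no wing earns nothing. By Lemmas 5 and 6, the loss on $T$ is at least $c_1(1-\rho_T)-o(1)$.

The loss on every other task is non-negative. Averaging over all $2^{n+1}$ tasks gives expected loss at least $3c_1/8-o(1)$. ∎

### A.6 Proofs for Propositions 2 and 3

**Proof of Proposition 2.** Take a complete ternary tree of depth $k^2$ with root $o$, and attach a corridor of length $k^2$ at $o$. Let $\lambda=1/k$. The goals are the set $U$ of tree cells at depth $k$, and one corridor cell $g_0$. Put

$$w_0=e^{-1/(1-2p)}<w_1=e^{-1/(1-2p/3)}.$$

At a cell of degree four, the distance to a given $g\in U$ falls by at most $1-2p$ in expectation. Azuma's inequality, with a union bound over the last departure from $o$, gives $V_{\{g\}}(o)\le w_0+o(1)$.

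Aiming downwards gives drift $1-2p/3$ in the tree. Aiming back from the corridor keeps the expected time spent there bounded. So $V_U(o)\ge w_1-o(1)$.

Moving a goal or a start cell by one edge changes a value by a factor $1+O(1/k)$, by the argument of Proposition 1. We can therefore place $g_0$, at distance $\Omega(k)$ from $o$, so that $V_{\{g_0\}}(o)\to w'=(w_0+w_1)/2$. Let the start cell be $\lceil\sqrt k\rceil$ cells into the corridor.

Exchanging $T\cap U$ with its complement shows that, with probability at least $1/4$, both $g_0\in T$ and $\psi_U(o,T)\ge V_U(o)/2$. For such a task, Theorem 1 shows that the optimal value is at least $w_1-o(1)$.

Between $o$ and $g_0$, however, $g_0$ has the highest single-goal value, so the SOP rule aims at it. The rule reaches $o$ with probability $o(1)$ and earns at most $w'+o(1)$. Its expected loss is at least $(w_1-w_0)/8-o(1)$. ∎

**Proof of Proposition 3.** Let $d$ be the graph distance to a target cell. Give the edge $\{x,x'\}$ conductance $\vartheta^{\max\{d(x),d(x')\}}$, and treat each wall at $x$ as a loop of conductance $\vartheta^{d(x)}$. The associated random walk takes each direction with probability at least $\vartheta/4=p/3$, so a randomised choice of aim implements it.

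The commute time between two cells is the sum of all cell weights times their effective resistance (Levin & Peres, 2017, Chapter 10). Graph distance is at least $\ell_1$ distance, so the sum of the weights is at most

$$4\sum_{x\in\mathbb Z^2}\vartheta^{\|x\|_1}=4\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^2.$$

The resistance between the target and a neighbour is at most $1/\vartheta$. A recovery consists of at most two such hops. ∎
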